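# Learning from positive and unlabeled examples at the optimal rate without the class prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Liu, Zheng, Shen, and Wang (2022) states that iterative ψ-learning recovers the supervised rate $\epsilon_n$ from positive and unlabeled data. It requires a consistent initial classifier and a noise exponent $\theta>0.78$. We show that its assumptions do not identify the Bayes rule, and we determine the optimal rate under a curvature condition that does. Our classifier selects the unknown class prior from the curvature of the empirical ψ-risk at its minimum. If the curvature can degenerate only near the Bayes rule, with exponent $\nu\ge|2\theta-1|$, the Bayesian regret is $O(\epsilon_n^{|2\theta-1|/\nu})$, and this rate is minimax optimal. In the regular case $\nu=|2\theta-1|$, the supervised rate is attained for every $\theta\ne1/2$. At $\theta=1/2$, no method is uniformly consistent. The classifier needs no initial estimate, no irreducibility, and no knowledge of $\theta$ or $\nu$.

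*Key words and phrases:* Class prior, low-noise condition, minimax rate, ψ-learning, PU learning.

## 1 Introduction

In positive and unlabeled (PU) learning, one sample comes from the positive class and another, without labels, from the whole population. Their laws determine $\eta(x)=P(Y=1\mid X=x)$ only up to a constant factor, the class prior $\pi=P(Y=1)$. The data therefore rank the instances, but do not say where to cut the ranking. We ask when the low-noise condition, usually imposed to obtain fast rates, also locates the cut.

Earlier work supplies the missing constant in other ways. When $\pi$ is known, the risk has an unbiased estimator (du Plessis, Niu, and Sugiyama, 2014). Coudray et al. (2023) obtain fast rates when the labeling propensity is known. Mansouri and Ben-David (2025) allow an unknown prior, but in noisy problems their guarantee is a multiple of the best error. The usual identifying assumption is irreducibility, $\operatorname{ess\,sup}\eta=1$ (Blanchard, Lee, and Scott, 2010), and quantitative forms of it yield the rates of Scott (2015) and Reeve and Kabán (2019). Recent alternatives assume a known tight bound on $\eta$ (Zhu et al., 2023), conditional independence (Hirose, Narahara, and Kanamori, 2026), or a block additive log density ratio (Li, Xu, and Sang, 2026).

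The closest work is Theorem 3 of Liu, Zheng, Shen, and Wang (2022), hereafter LZSW, which uses none of these assumptions. It states that $K$ rounds of relabeling reduce an initial regret $\delta$ to $\delta^{\max(1,B^K)}$, until the supervised rate is reached. Here $B=2\beta\zeta/\{1+\max(0,1-\beta)\}$, where $\beta$ and $\zeta$ are noise exponents. Any gain requires $B>1$, which forces
$$\theta=\min\{1,\max(\beta,\zeta)\}>(\sqrt{17}-1)/4\approx0.78 .$$

We correct and strengthen this result, using a different classifier. Under the assumptions of LZSW alone, no method can guarantee more than a constant-factor improvement on its initial classifier (Theorem 3(c)), so an identifying condition must be added. Ours says that a wrong prior gives a risk with an ordinary quadratic minimum. Under it, Theorem 1 removes the initial classifier and replaces $B>1$ by $\theta\ne1/2$. Theorem 2 gives the supervised rate whenever the density of $\eta(X)$ has a valley at $1/2$ and the level sets of $\eta$ can be approximated. Theorem 3 shows that both the rate in Theorem 1 and its excluded value are exact.

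Diameters of sets of near-minimizers are a standard tool of localization (Koltchinskii, 2006). Stability has been used to choose thresholds and classifiers by Matas et al. (2004), Rinaldo et al. (2012), and Sun, Cheng, and Liu (2018), and it is related to low-density separation (Chapelle and Zien, 2005). Our lower bound uses the mixture method (Ingster and Suslina, 2003) and, like that of Reeve and Kabán (2019), nearly equal observed laws with different thresholds. What is new is the identification of the Bayes rule through curvature, and the resulting optimal rates.

Section 2 defines the classifier. Section 3 gives the theory and two examples, and Section 4 discusses limitations. Proofs are in the appendix.

## 2 Methodology

### 2.1 The ψ-Risk of a Candidate Prior

Let $P_+$ be the law of $X$ given $Y=1$ and $Q$ the law of $X$, so that $dP_+/dQ=\eta/\pi$. Their empirical measures $\hat P_+$ and $\hat Q$ are based on $n_l$ and $n_u$ observations. Throughout, $n=\min(n_l,n_u)$ and $Qh=\int h\,dQ$.

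Let $\psi(t)=\min\{1,(1-t)_+\}$ (Shen et al., 2003). Truncating a decision function to $[-1,1]$ changes neither its sign nor its ψ-loss, so all decision functions take values in $[-1,1]$. The candidate class $\mathcal F$ may depend on $n$; a regularizer $J$ enters through a constraint $J(f)\le J^*$. We take $\mathcal F$ countable, for example by using rational coefficients, and write $\bar{\mathcal F}$ for its $L_1(Q)$-closure.

With $\operatorname{sign}(0)=-1$, the Bayes rule is $\bar f=\operatorname{sign}(\eta-1/2)$. The Bayesian regret and its ψ-version are
$$e(f)=P\{Y\ne \operatorname{sign}f(X)\}-P\{Y\neq\bar f(X)\},\qquad e_V(f)=E\psi(Yf(X))-E\psi(Y\bar f(X)).$$
They satisfy $0\le e\le e_V\le1$. For $p\in(0,1]$, put
$$R_p(f)=Q\psi(-f)-pP_+f,\qquad d(f,g)=\tfrac14(P_++Q)|f-g|,$$
and let $\hat R_p$ and $\hat d$ be the empirical versions. Since $\psi(t)-\psi(-t)=-t$ on $[-1,1]$, we have $R_\pi(f)=E\psi(Yf(X))$. This is the device of du Plessis, Niu, and Sugiyama (2014).

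### 2.2 Proposed Method

The method uses a complexity bound $\phi$, specified in Assumption A4, and a confidence parameter $z\ge1$. Define
$$\omega(m)=6\phi(m)+30\sqrt{zm/n}.$$
Let $m_*>0$ solve $\omega(m_*)=m_*$, and suppose that $n$ is large enough for $m_*\le1$. Write $\hat d_*=\max(\hat d,m_*)$.

**Algorithm 1**

*Step 1 (Fitting).* For each $p$, choose $\hat f_p\in\mathcal F$ with $\hat R_p(\hat f_p)\le\inf_{\mathcal F}\hat R_p+m_*$.

*Step 2 (Curvature).* Call $f\in\mathcal F$ a *rival* of $\hat f_p$ if
$$\hat R_p(f)-\hat R_p(\hat f_p)\le5\,\omega\{\hat d_*(f,\hat f_p)\}.$$
Let $\hat m_p\in[m_*,1]$ be the supremum of $\hat d_*(f,\hat f_p)$ over all rivals, and set $\hat\kappa_p=\omega(\hat m_p)/\hat m_p^2$.

*Step 3 (Selection).* The *one-sided score* of $p$ is $\hat\kappa_p$, and its *two-sided score* is $\max(\hat\kappa_p,1/\hat\kappa_p)$. From a candidate set $\hat I\subset(0,1]$, choose $\hat p$ whose score is at least half the supremum over $\hat I$. Return $\hat f=\hat f_{\hat p}$.

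At a quadratic minimum, $\hat\kappa_p$ is of order one. At the true prior, the risk grows like the distance to the power $1/\theta$, so the curvature is unusually large if $\theta>1/2$ and unusually small if $\theta<1/2$.

### 2.3 The Candidate Set

A very small $p$ gives a constant classifier, which must be excluded. Any of the following sets can be used, where $b>0$ is a small constant.

- (C1) A fixed interval containing $\pi$.
- (C2) $\hat I=\{p:\min_\pm\hat d(\hat f_p,\pm1)\ge b\}$, when $\pm1\in\mathcal F$. This only discards nearly constant fits.
- (C3) $\hat I=\{p:\hat d(\hat f_p,f^{(0)})\le b\}$, when an initial classifier $f^{(0)}\in\mathcal F$ is available.

## 3 Statistical Learning Theory

### 3.1 Theory

Fix $a\ge1$ and $\theta\in(0,1]$. Let $\epsilon_n\in[m_*,1]$ solve
$$\omega(\epsilon_n^\theta)=\epsilon_n .$$
This is the usual equation for the rate of supervised ψ-learning. The first four assumptions are the counterparts of those in LZSW.

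**Assumption A1 (Distribution).** The two samples are independent, and are i.i.d. from $P_+$ and $Q$, respectively.

**Assumption A2 (Approximation).** $\inf_{\mathcal F}e_V\le\epsilon_n$.

**Assumption A3 (Low noise).** $d(f,\bar f)\le a\,e_V(f)^\theta$ for all $f\in\mathcal F$.

**Assumption A4 (Complexity).** On $(0,\infty)$, $\phi(m)$ is nondecreasing and $\phi(m)/\sqrt m$ is nonincreasing. Let $\mathcal H(m)$ consist of $f-g$, $|f-g|$, and $\psi(-f)-\psi(-g)$, for $f,g\in\mathcal F$ with $d(f,g)\le m$. Whenever $\phi(m)\le m\le1$,
$$E\sup_{h\in\mathcal H(m)}|(\hat P_+-P_+)h|\le\phi(m),\qquad E\sup_{h\in\mathcal H(m)}|(\hat Q-Q)h|\le\phi(m).$$

*Remark.* Conditions (6.2) and (6.3) of LZSW imply A3 with $\theta=\min\{1,\max(\beta,\zeta)\}$; see the appendix. For A4, let $H_B$ bound the $L_2(P_++Q)$ bracketing entropy of $\mathcal F$, and put $\Phi(m)=n^{-1/2}\int_0^{\sqrt m}\{1+H_B(u)\}^{1/2}du$. Both expectations are $O\{\Phi(1+\Phi/m)\}$ (van der Vaart and Wellner, 1996, Lemma 3.4.2), so we may take $\phi=C\Phi$. For linear and other VC-subgraph classes, $\phi(m)=C\{m\log(e/m)/n\}^{1/2}$ works for every distribution (Koltchinskii, 2006). Such formulas are extended by $\phi(m)=\phi(1)$ for $m>1$.

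To state the identifying condition, define
$$\mathcal M_p(\epsilon)=\{f\in\mathcal F:R_p(f)\le\inf_{\mathcal F}R_p+\epsilon\},\qquad D_p(\epsilon)=\sup_{f,g\in\mathcal M_p(\epsilon)}d(f,g).$$
A quadratic minimum has $D_p(\epsilon)^2\asymp\epsilon$. We allow this relation to deteriorate as the minimizer approaches the Bayes rule. Fix a set $I\ni\pi$ and $\nu>0$ with $\nu\ge|2\theta-1|$, and put
$$\tau=|2\theta-1|/\nu .$$

**Assumption A5 (Curvature).** For $p\in I$, $\epsilon\in[\epsilon_n,1]$, and $f\in\mathcal M_p(\epsilon)$,
$$\epsilon\,e_V(f)^\nu\le aD_p(\epsilon)^2. \tag{3.1}$$

**Assumption A6 (Two-sided curvature).** For $p\in I$, $\epsilon\in[m_*,1]$, and $f\in\mathcal M_p(\epsilon)$, inequality (3.1) holds, and
$$D_p(\epsilon)^2e_V(f)^\nu\le a\epsilon. \tag{3.2}$$
If $\theta<1/2$, then also $D_\pi(\epsilon)\ge\epsilon^\theta/a$ for these $\epsilon$; that is, the exponent in A3 is exact.

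Both assumptions become weaker as $\nu$ increases.

**Theorem 1.** *Assume A1–A4. There are a constant $C=C(a,\theta,\nu)$ and an event $\mathcal A$, with $P(\mathcal A)\ge1-2\log_2(2n)e^{-z}$, on which the following hold.*

*(a) $e_V(\hat f_\pi)\le C\epsilon_n$.*

*(b) If $\theta>1/2$, A5 holds, and $\pi\in\hat I\subset I$, then the one-sided score gives*
$$e(\hat f)\le e_V(\hat f)\le C\epsilon_n^{\tau}.$$

*(c) If A6 holds and $\pi\in\hat I\subset I$, then the two-sided score gives the same bound for every $\theta\in(0,1]$.*

Part (a), for a known prior, is a routine localization bound and serves as a benchmark. Parts (b) and (c) do not use $\pi$. Part (b) already covers all noise exponents with $B>1$.

The requirement $\pi\in\hat I\subset I$ is easily met. On $\mathcal A$, Lemma 1 and part (a) give $|\hat d-d|\le\omega(1)$, $\hat f_p\in\mathcal M_p(2\omega(1))$, and $d(\hat f_\pi,\bar f)\lesssim\omega(1)^\theta$. Once $\omega(1)$ is small, the requirement therefore holds in the following cases.

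- For (C2): $\min_\pm d(\bar f,\pm1)\ge2b$, and $I$ contains each $p$ for which some $f\in\mathcal M_p(2\omega(1))$ has $\min_\pm d(f,\pm1)\ge b/2$.
- For (C3): $d(f^{(0)},\bar f)\le b/2$, and $I$ contains each $p$ for which some $f\in\mathcal M_p(2\omega(1))$ has $d(f,\bar f)\le2b$.

An initial classifier is thus optional and need not be consistent. Its only role is to make the curvature assumption local.

**Corollary 1.** *Let $z=2\log n$. Under (b) or (c), if $\pi\in\hat I\subset I$ on $\mathcal A$, then*
$$Ee(\hat f)=O\big(n^{-\tau/(2-\theta+\theta\rho)}\big)\quad\text{when } H_B(u)\lesssim u^{-2\rho},\ 0<\rho<1,$$
*and $Ee(\hat f)=O\{(\log n/n)^{\tau/(2-\theta)}\}$ for VC-subgraph classes.*

### 3.2 Conditions on the Regression Function

Put $u_p=\min\{1,\pi/(2p)\}$ and $g_u=\operatorname{sign}(\eta-u)$. Then $g_{u_p}$ minimizes $R_p$ over all decision functions. Following Wang, Shen, and Pan (2009), we now suppose that these rules can be approximated.

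**Condition L.** There are an interval $W\subset(0,1)$ and $t_0>0$ such that $[u_p-t_0,u_p+t_0]\subset W$ for all $p\in I$. The variable $\eta(X)$ has a density $w$ on $W$, and $g_u\in\bar{\mathcal F}$ for all $u\in W$.

**Proposition 1.** *Assume Condition L. Let $\gamma,\lambda>0$ with $\lambda\ge|\gamma-1|$, and suppose that, for $0<t\le1$ and $u\in W\setminus\{1/2\}$,*
$$A^{-1}t^\gamma\le Q(|\eta-\tfrac12|\le t)\le At^\gamma,\qquad A^{-1}|u-\tfrac12|^\lambda\le w(u)\le A|u-\tfrac12|^{-\lambda}.$$
*Then A2, A3, and A6 hold with $\theta=\gamma/(1+\gamma)$ and $\nu=\lambda/(1+\gamma)$, so that $\tau=|\gamma-1|/\lambda$. The constant $a$ depends only on $A,\gamma,\lambda,t_0$, and a lower bound for $\pi$.*

In words, $w$ should have no zero or pole other than $1/2$. The next theorem shows that full recovery does not require an exact power law.

**Theorem 2.** *Assume A1, A3, A4, and Condition L. Suppose that, for some $A,\xi>0$,*
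$$w(\tfrac12+tv)\le At^\xi\,w(\tfrac12+v)\qquad(0<t\le1,\ \tfrac12+v\in W). \tag{3.3}$$
*On $\mathcal A$, if $[\pi-t_0,\pi+t_0]\subset\hat I\subset I$, then the one-sided score gives $e_V(\hat f)\le C\epsilon_n$, where $C$ depends only on $a,A,\xi,t_0$, and $\pi$.*

The exponent $\xi$ can be arbitrarily small and does not affect the rate. Condition (3.3) allows logarithmic factors, different powers on the two sides of $1/2$, and a gap around $1/2$, where $\theta=1$.

### 3.3 Optimality

Let $H(m)=m^{-\rho}$ with $0<\rho<1$, or let $H(m)=\log(e/m)$. Take $\phi(m)=C_0\{mH(m)/n\}^{1/2}$, $z=2\log n$, and $I=[0.49,0.51]$.

**Theorem 3.** *Fix $\theta\in(0,1)$ and $\nu$ as above, and let $a$ and $C_0$ be sufficiently large. There are a class $\mathcal F$ and a classifier $f^{(0)}\in\mathcal F$ for which (a) and (b) hold for all large $n$. Here $\mathcal P$ is the set of distributions with $\pi\in I$ that satisfy A2–A4 and A6.*

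*(a) Uniformly in $\delta\in(0,1]$ and in the larger sample size,*
$$\inf_{\tilde f}\ \sup_{P\in\mathcal P:\ e_V(f^{(0)})\le\delta}Ee(\tilde f)\asymp\min(\delta,\epsilon_n^\tau),$$
*where the infimum is over all classifiers based on the PU data.*

*(b) Every classifier based on $n$ fully labeled observations has $\sup_{\mathcal P}Ee\gtrsim\epsilon_n$.*

*(c) For the linear class on $\mathbb R$ and every small $\delta$, there are two distributions with the same $(P_+,Q)$ and the following properties. Both satisfy the assumptions of LZSW with $\alpha=1$, $\beta=\zeta=\theta$, and constants free of $\delta$. One linear classifier has $e_V\le\delta$ under both. Every decision function has $e\ge c\delta$ under at least one, where $c=c(\theta)>0$.*

With $\delta=1$, part (a) shows that Theorem 1 is optimal, including its dependence on $\min(n_l,n_u)$. If $\tau=1$, PU data give the rate of $n$ fully labeled observations. If $0<\tau<1$, the unknown prior has a polynomial cost. If $\theta=1/2$, the minimax regret does not tend to zero.

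Part (c) contradicts Theorem 3 of LZSW when that theorem is read as in its proof, with a given number $K\ge1$ of iterations and an arbitrary initial classifier. Take $\theta=0.9$, so that $B>1$. In their notation, let $\rho_n=\delta^{-1/2}$, $\rho_n(\delta_n^{(0)})^2=2\delta$, $\delta_n^2=4\lambda J^*=n^{-1/4}$, and $n_l=n_u\to\infty$. Their bound gives regret at most $a_0(2\delta)^B$, except with probability $K\delta^{\theta/2}+o(1)$. For small $\delta$, this cannot hold under both distributions.

### 3.4 Two Theoretical Examples

In both examples, $\mathcal F$ is the class of truncated affine functions and $z=2\log n$.

**Example 1.** Let $X_1$ have density $\frac12(1+\theta_1)|x|^{\theta_1}$ on $[-1,1]$. Let $\eta(x)=\frac12\pm b_\pm|x_1|^{\theta_2}$ for $\pm x_1>0$, where $\theta_1,\theta_2>0$ and $b_\pm\in(0,\frac12]$. The example of LZSW is $b_+=b_-=\frac12$. In general $\pi\ne\frac12$, and irreducibility fails if $b_+<\frac12$.

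Put $\gamma=(1+\theta_1)/\theta_2$. Then $w(u)\asymp|u-\frac12|^{\gamma-1}$ on $W=(\frac12-b_-,\frac12+b_+)$. Use (C2) with $b=1/8$. By Lemma 3(i), members of $\mathcal M_p(2\omega(1))$ approach $g_{u_p}$ uniformly in $p$. For large $n$, we may therefore take $I=\{p:u_p\in W_0\}$ for a fixed compact $W_0\subset W$. Proposition 1 with $\lambda=|\gamma-1|$ and Corollary 1 give, for the two-sided score,
$$Ee(\hat f)=O\{(\log n/n)^{(1+\gamma)/(2+\gamma)}\}\qquad\text{whenever }1+\theta_1\ne\theta_2. \tag{3.4}$$

LZSW require $1+\theta_1>\frac{3+\sqrt{17}}2\theta_2$ and a consistent initial classifier. They report the rate $n^{-1}\log n$, but that solves their entropy equation (6.4) with $\zeta=1$. With the value $\zeta=\gamma/(1+\gamma)$ that they derive for this example, the equation gives the exponent in (3.4).

**Example 2.** Let $Q=N(0,I_k)$, $\gamma>1$, and
$$\eta(x)=\tfrac12+v(x)\operatorname{sign}(x_1)\min(|x_1|,1)^{1/\gamma},$$
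where $v$ is any Lipschitz function with $0<c\le v\le1/4$. The Bayes boundary is linear, but the other level sets need not be, so Condition L can fail. The appendix shows that A2, A3, and A5 still hold, with $\theta=\gamma/(1+\gamma)$ and $\nu=2\theta-1$, on a sufficiently short fixed interval $I$ around $\pi$. With $\hat I=I$, the one-sided score attains the rate (3.4) in every fixed dimension.

## 4 Discussion

The low-noise condition locates the Bayes rule when its exponent differs from the value $1/2$ found at wrong priors. Like any identifying condition, the curvature assumption cannot be verified from PU data alone.

Our results are statistical. Algorithm 1 uses global nonconvex optimization, as does the theory of LZSW, and we make no claim about its running time. Theorem 3(a) is a worst-case statement over classes of a given entropy. For a particular VC class the logarithm may be removable; see Hanneke, Wang, and Xu (2026) for the supervised version of that question.

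## Appendix

### A. Proofs

We repeatedly use $\omega(m)\le\omega(Tm)\le\sqrt T\,\omega(m)$ for $T\ge1$, and $m_*\le\omega(m)\le m$ for $m\ge m_*$. Put $m_n=\epsilon_n^\theta\ge m_*$. The function $k(m)=\omega(m)/m^2$ is decreasing, with $k(2m)<k(m)/2$ and $k(m_n)=\epsilon_n^{1-2\theta}$. Hence the one-sided score gives
$$\hat m_{\hat p}\le2\hat m_p\qquad(p\in\hat I). \tag{A.1}$$

**Lemma 1.** *Under A1 and A4, there is an event $\mathcal A$ of probability at least $1-2\log_2(2n)e^{-z}$ on which, for all $p$, all $f,g\in\mathcal F$, and $m=\max\{d(f,g),m_*\}$,*
$$|(\hat R_p-R_p)(f)-(\hat R_p-R_p)(g)|\le\omega(m),\qquad|\hat d(f,g)-d(f,g)|\le\omega(m)/4 .$$
*In particular, $\frac34m\le\hat d_*(f,g)\le\frac54m$ and $\omega(m)\le2\omega\{\hat d_*(f,g)\}$.*

**Proof.** Let $Z=\sup_h|(P_N-P)h|$ for $N$ i.i.d. observations and a countable class with $|h-Ph|\le U$ and variances at most $\sigma^2$. The inequality of Bousquet (2002) states that, with probability at least $1-e^{-z}$,
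$$Z\le EZ+\{2z(\sigma^2+2U\,EZ)/N\}^{1/2}+Uz/(3N).$$
For $\mathcal H(m)$ and either sample, take $U=4$, $\sigma^2=8m$, and $N\ge n$. If $m\in[m_*,1]$, then $m\ge z/n$, so
$$Z\le2\phi(m)+10\sqrt{zm/n}=\omega(m)/3.$$
Take a union bound over both samples and all $m=2^{-j}\in[m_*,1]$. Rounding up to this grid gives $Z\le\omega(m)/2$ for all $m\in[m_*,1]$. Adding the errors of the two samples proves the two inequalities. The last assertion follows from $\omega(m)\le m$. ∎

**Lemma 2.** *On $\mathcal A$, the following hold for every $p$.*

*(i) If $m\ge\hat m_p$, then $\hat f_p\in\mathcal M_p(3\omega(m))$ and $D_p(3\omega(m))\le3m$.*

*(ii) If $\hat m_p>\frac54m_*$, then $D_p(10\omega(\hat m_p))\ge\frac45\hat m_p$.*

*(iii) If $m\ge m_*$, $K\ge1$, and $D_p(T\omega(m))\le KTm$ for all $T\ge1$, then $\hat m_p\le157K^2m$.*

**Proof.** For $f\in\mathcal F$, put $u=\hat d_*(f,\hat f_p)$ and $G=R_p(f)-R_p(\hat f_p)$. If $u\le\hat m_p$, Step 1 and Lemma 1 give $G\ge-m_*-2\omega(u)\ge-3\omega(\hat m_p)$. If $u>\hat m_p$, then $f$ is not a rival, so $G>3\omega(u)$. Thus $\hat f_p\in\mathcal M_p(3\omega(\hat m_p))$.

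If $f\in\mathcal M_p(3\omega(m))$, then $G\le3\omega(m)$. This forces $u\le m$, and hence $d(f,\hat f_p)\le4m/3$, proving (i).

Every rival has $G\le7\omega(\hat m_p)$, and so belongs to $\mathcal M_p(10\omega(\hat m_p))$. A rival with $u>\frac54m_*$ has $d(f,\hat f_p)\ge\frac45u$. Taking the supremum proves (ii).

For (iii), write $\hat m_p=Tm$. If $T>5/4$, then (ii) gives
$$\tfrac45Tm\le D_p(10\sqrt T\omega(m))\le10K\sqrt Tm,$$
so $T\le157K^2$. ∎

**Proof of Theorem 1.** For $T\ge1$, A2 shows that members of $\mathcal M_\pi(T\epsilon_n)$ have $e_V\le2T\epsilon_n$. By A3, $D_\pi(T\omega(m_n))\le4aTm_n$. Lemma 2(iii) yields
$$\hat m_\pi\le C_1m_n,\qquad C_1=157(4a)^2. \tag{A.2}$$
Part (a) follows from Lemma 2(i) and A2.

For (b), put $m=2C_1m_n$ and $\epsilon=3\omega(m)$, so that $\epsilon_n\le\epsilon\lesssim\epsilon_n$. If $\epsilon>1$, the claim is trivial because $e_V\le1$. Otherwise, (A.1) and (A.2) give $\hat m_{\hat p}\le m$. By Lemma 2(i) and (3.1),
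$$e_V(\hat f)^\nu\le9am^2/\epsilon\lesssim\epsilon_n^{2\theta-1}.$$

For (c), we first show that
$$e_V(\hat f_p)^\nu\le16a\min(\hat\kappa_p,1/\hat\kappa_p)\qquad(p\in I). \tag{A.3}$$
Write $m=\hat m_p$. If $3\omega(m)\le1$, Lemma 2(i) and (3.1) bound the left side by $3a/\hat\kappa_p$. If $3\omega(m)>1$, then $m>1/3$ and $\hat\kappa_p\le1/m<3$, so that bound is trivial. If $m>\frac54m_*$ and $10\omega(m)\le1$, Lemma 2(ii) and (3.2) bound the left side by $16a\hat\kappa_p$. If either condition fails, then $\hat\kappa_p\ge1/10$, and that bound is trivial. This proves (A.3).

It remains to show that the score of $\pi$ is at least $c\,\epsilon_n^{-|2\theta-1|}$. For $\theta\ge1/2$, (A.2) gives $\hat\kappa_\pi\ge C_1^{-2}\epsilon_n^{1-2\theta}$. For $\theta<1/2$, write $\hat m_\pi=Tm_n$. If $T\le1$, then $\omega(\hat m_\pi)\ge\sqrt T\epsilon_n$, and Lemma 2(i) and A6 give
$$3Tm_n\ge D_\pi(\omega(\hat m_\pi))\ge T^{\theta/2}m_n/a\ge\sqrt T\,m_n/a .$$
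Thus $T\ge1/(9a^2)$ in all cases, and $\hat\kappa_\pi\le81a^4\epsilon_n^{1-2\theta}$. The score of $\hat p$ is at least half that of $\pi$, so (A.3) completes the proof. ∎

**Proof of Corollary 1.** Solve the equation for $\epsilon_n$, and use $e\le1$ and $P(\mathcal A^c)=O(n^{-2}\log n)$. ∎

The remaining proofs use a pointwise description of the risk. With $y=p\eta(x)/\pi$, we have $R_p(f)=QL(f)$, where $L(t)=1-yt_+-(1-y)t_-$. For $t^*=\operatorname{sign}(2y-1)$, we have $L(-t^*)-L(t^*)=|2y-1|$ and
$$L(t)-L(t^*)\ge\tfrac12(1-|t|),\qquad L(t)-L(t^*)\ge\tfrac12\min(1,|2y-1|)\,|t-t^*|. \tag{A.4}$$
All terms are linear on $[-1,0]$ and on $[0,1]$, so it suffices to check $t=-1,0,1$.

**Derivation of A3 from the conditions of LZSW.** Let $q=Q(\operatorname{sign}f\ne\bar f)$. By (A.4) with $p=\pi$, $Q|f-\bar f|\le2q+2e_V(f)$. Their (6.2) gives $q\lesssim e_V(f)^\beta$. On $\{\operatorname{sign}f\ne\bar f,\ Y=\bar f\}$, which has probability at least $q/2$, the two ψ-losses differ by one. Their variance bound (6.3) therefore gives $q\lesssim e_V(f)^\zeta+e_V(f)^2$. Since $d(f,g)\le Q|f-g|/(2\pi)$, A3 follows for small $e_V(f)$. Enlarging $a$ covers all $f$. ∎

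**Lemma 3.** *Let $f\in\mathcal M_p(\epsilon)$.*

*(i) If $g_{u_p}\in\bar{\mathcal F}$, then $d(f,g_{u_p})\le\pi^{-1}\{Q(|\eta-u_p|\le t)+\epsilon/t\}$ for all $t>0$.*

*(ii) If $\bar f\in\bar{\mathcal F}$ and $u_p<1$, then $e_V(f)\le\epsilon+8|u_p-\frac12|\,d(f,\bar f)$.*

*(iii) Assume Condition L and $p\in I$. Suppose that an interval of length $t\le t_0$ with endpoint $u_p$ contains $\eta(X)$ with probability at least $M$. If $tM/t_0<\epsilon$, then $D_p(\epsilon)\ge M/2$.*

**Proof.** For (i), $\inf_{\mathcal F}R_p=R_p(g_{u_p})$ and $\min(1,|2y-1|)\ge|\eta-u_p|$. Integrate (A.4) over $\{|\eta-u_p|>t\}$, and use $|f-g_{u_p}|\le2$ elsewhere.

For (ii), use $e_V(f)=R_p(f)-R_p(\bar f)+(p-\pi)P_+(f-\bar f)$ and $|p-\pi|=2p|u_p-\frac12|$.

For (iii), choose $v$ in the interval with $Q(g_v\ne g_{u_p})=M$. Since $2y-1=(\eta-u_p)/u_p$ and $u_p\ge t_0$, we have $R_p(g_v)-R_p(g_{u_p})\le tM/t_0<\epsilon$. Both rules are thus limits of members of $\mathcal M_p(\epsilon)$, and their distance is at least $M/2$. ∎

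**Proof of Proposition 1.** A2 holds because $\bar f\in\bar{\mathcal F}$. Fix $p\in I$, $\epsilon\in(0,1]$, and $f\in\mathcal M_p(\epsilon)$. Put
$$\Delta=|u_p-\tfrac12|,\qquad r=\epsilon^{1/(1+\gamma)},\qquad\ell=\max(\Delta,r).$$
Lemma 3(i) with $t=\ell$ and the upper margin bound give $d(f,\bar f)\lesssim\ell^\gamma$. For $p=\pi$, this is A3. By Lemma 3(ii), $e_V(f)\lesssim\ell^{1+\gamma}$, so $e_V(f)^\nu\lesssim\ell^\lambda$. For (3.1) and (3.2), it suffices to prove
$$\epsilon\ell^\lambda\lesssim D_p(\epsilon)^2\lesssim\epsilon\ell^{-\lambda}.$$

For the lower bound, put $M=(\epsilon\ell^\lambda)^{1/2}\le1$ and $t=\epsilon/M$. If $\ell=r$, then $t=r^{(1+\gamma-\lambda)/2}\ge r$. Thus $\max(\Delta,t)\ge\ell$ in all cases. Consider the interval of length $\min(t,t_0)$ that starts at $u_p$ and points away from $1/2$. Its probability is $\gtrsim t\max(\Delta,t)^\lambda\ge M$ if $t\le t_0$, and $\gtrsim1\ge M$ otherwise. Lemma 3(iii), with a small multiple of $M$, gives $D_p(\epsilon)\gtrsim M$.

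For the upper bound, if $\Delta\le r$, then $D_p(\epsilon)^2/\epsilon\lesssim r^{\gamma-1}\le r^{-\lambda}$. If $\Delta>r$, take $t=t_0(\epsilon\Delta^\lambda)^{1/2}$. Since $1+\gamma+\lambda\ge2$, we have $t\le t_0\Delta\le\Delta/2$. Lemma 3(i) gives
$$D_p(\epsilon)\lesssim t\Delta^{-\lambda}+\epsilon/t\lesssim(\epsilon\Delta^{-\lambda})^{1/2}.$$

Finally, one of the two intervals of length $t_0r$ with endpoint $1/2$ has probability $\gtrsim r^\gamma$. Lemma 3(iii) gives $D_\pi(\epsilon)\gtrsim r^\gamma=\epsilon^\theta$. ∎

**Proof of Theorem 2.** Let $F_\pm(t)=Q\{0<\pm(\eta-\frac12)\le t\}$, and let $m(t)$ solve $\omega(m)=tm$. The function $m(t)$ is continuous and decreasing, with $m_*\le m(t)\le m_*/t^2$ for $t\le1$. Let $s_\pm$ be the largest $t\in(0,t_0]$ with $F_\pm(t)\le m(t)$, and put $m_\pm=m(s_\pm)$. Then either $s_\pm=t_0$ or $F_\pm(s_\pm)=m_\pm$.

In the first case, $\omega(m_\pm)\le m_*/t_0$. In the second, A3 extends to $g_{1/2\pm s_\pm}\in\bar{\mathcal F}$ and gives $m_\pm/2\le a\{2\omega(m_\pm)\}^\theta$, which forces $m_\pm\le16a^2m_n$. In both cases,
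$$s_\pm m_\pm=\omega(m_\pm)\lesssim\epsilon_n. \tag{A.5}$$

We compare $\hat p$ with the two priors $p=\pi/(1\pm s_\pm)$. They lie in $[\pi-t_0,\pi+t_0]$, because $\pi+t_0\le1$, and they have $u_p=(1\pm s_\pm)/2$. Lemma 3(i) with $t=s_\pm/2$ gives $D_p(T\omega(m_\pm))\le6Tm_\pm/\pi$ for $T\ge1$. By Lemma 2(iii) and (A.1),
$$\hat m_{\hat p}\le C_2\min(m_+,m_-)$$
for some $C_2=C_2(\pi)\ge1$.

Write $u_{\hat p}=\frac12+v$. We treat $v\ge0$ and drop the subscript $+$; the other case is symmetric. Put $\epsilon=3\omega(C_2m)$, so that $sm\le\epsilon\lesssim sm$. Lemma 2(i) gives $\hat f\in\mathcal M_{\hat p}(\epsilon)$ and $D_{\hat p}(\epsilon)\le3C_2m$. By Lemma 3(iii), the interval of length $t_0s/(8C_2)$ to the right of $u_{\hat p}$ has probability less than $7C_2m$. Hence $w(\frac12+v')\lesssim m/s$ for some $v'\ge v$ with $\frac12+v'\in W$.

We claim that $v\lesssim s$ and $F(v)\lesssim m$. This is clear if $v\le s$. If $v>s$, integrating (3.3) gives
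$$F(y)\lesssim(y/v)^\xi(y/s)\,m\qquad(0<y\le v).$$
If $F(s)=m$, taking $y=s$ yields $v\lesssim s$. If $s=t_0$, this bound is trivial. Taking $y=v$ then yields $F(v)\lesssim m$.

Since $g_{u_{\hat p}}$ is a limit of members of $\mathcal M_{\hat p}(\epsilon)$, we obtain $d(\hat f,\bar f)\le D_{\hat p}(\epsilon)+F(v)/\pi\lesssim m$. Lemma 3(ii) and (A.5) give $e_V(\hat f)\lesssim sm\lesssim\epsilon_n$. ∎

**Proof of Theorem 3.** The upper bound in (a) is attained by either $f^{(0)}$ or Algorithm 1 with $\hat I=I$. For the lower bounds, put
$$\gamma=\theta/(1-\theta),\qquad\lambda=\nu(1+\gamma)\ge|\gamma-1|,\qquad s_n=\epsilon_n^{1/(1+\gamma)}.$$
Then $m_n=s_n^\gamma$ and $nm_ns_n^2\asymp H(m_n)$.

*The class.* Let $\mu$ be the law of independent uniform variables $x_0,x_1,\ldots$ on $[-1,1]$. Let $\mathcal F$ consist of the $\pm1$-valued functions with positive set
$$\{x_0>b'\}\cup\{b<x_0\le b',\ x_j>t\},$$
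where $b<b'$ and $t$ are rationals in $[-1,1]$, and $1\le j\le\exp H\{(b'-b)/2\}$. Take $f^{(0)}=\operatorname{sign}(x_0)$.

Fix $m\in(0,1]$. Members with $b'-b\le2m$ are bracketed by two thresholds in $x_0$. All others have $j\le e^{H(m)}$. Discretizing $b,b',t$ gives $O(m^{-3}e^{H(m)})$ brackets of $L_1(\mu)$-size $O(m)$. Thus $H_B(u)\lesssim H(u^2)$, and A4 holds, whenever $P_+,Q\le2\mu$.

*The distributions.* Let $0<s\le\Delta/2$ and $\Delta\le1/100$. On $[-\frac14,\frac14]$, consider the density
$$w_0(v)=Z^{-1}\big||v|-\Delta\big|^{\gamma-1},\qquad Z\asymp1 .$$
Let $V(x_0)$ be the odd increasing function whose law has density $w_0$. The strips $S_\pm=\{|V\mp\Delta|\le s\}$ each have measure $m=2s^\gamma/(\gamma Z)$. For $\sigma=\pm1$ and $1\le j\le M=\lfloor e^{H(m)}\rfloor$, define
$$h_{\sigma j}=\begin{cases}\sigma\Delta+s\operatorname{sign}(x_j)|x_j|^{1/\gamma}&\text{on }S_\sigma,\\ -\sigma\Delta+sx_j&\text{on }S_{-\sigma},\\ V&\text{elsewhere.}\end{cases}$$
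The function $h=h_{\sigma j}$ has mean zero. Its density equals $w_0$, except that it is the constant $m/(2s)\asymp s^{\gamma-1}$ within distance $s$ of $-\sigma\Delta$. We perturb only the smaller sample:

- If $n_l\le n_u$, take $Q=\mu$, $P_+=(1+h)\mu$, and $\pi=1/\{2(1+\sigma\Delta)\}$.
- If $n_u<n_l$, take $P_+=\mu$, $Q=(1-h)\mu$, and $\pi=(1-\sigma\Delta)/2$.

In both cases, $\pi\in I$, and $\eta=\pi\,dP_+/dQ\in(0,1)$ is an increasing function of $h$. Its derivative is bounded above and away from zero, and $\eta=1/2$ at $h=\sigma\Delta$. All level sets of $h$ define members of $\bar{\mathcal F}$, and Condition L holds with $W=[0.45,0.55]$ and $t_0=0.03$.

*Membership in $\mathcal P$.* We have $\mu(|h-\sigma\Delta|\le t)\asymp t^\gamma$ for $t\le1$. For the lower bound, integrate $w_0$ on the side of $\sigma\Delta$ away from zero. The upper bound is direct for $t\le\Delta$. For $t>\Delta$, it follows from $\mu(|h|\le2t)=\mu(|V|\le2t)\lesssim t^\gamma$.

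Now suppose that
$$\Delta^\lambda\lesssim s^{|\gamma-1|}. \tag{A.6}$$
Put $y=|v-\sigma\Delta|$. If $\sigma v\ge0$, the density of $h$ at $v$ is of order $y^{\gamma-1}$. If $\sigma v<0$, it is of order $r^{\gamma-1}$, where $r=\max(s,|v+\sigma\Delta|)$. In the latter case, $y\le2\Delta+r$, so $y^\lambda\lesssim r^{|\gamma-1|}$. In both cases, the density lies between constant multiples of $y^\lambda$ and $y^{-\lambda}$. Proposition 1 places all these distributions in $\mathcal P$.

*Choice of parameters.* For small $c_1>0$, take
$$\Delta=c_1\min(\delta,\epsilon_n^\tau)^{1/(1+\gamma)},\qquad s=\min(c_1s_n,\Delta/2).$$
Then (A.6) holds, because $\Delta^\lambda\le s_n^{|\gamma-1|}$ and $\Delta^\lambda\le\Delta^{|\gamma-1|}$. The classifier $f^{(0)}=\operatorname{sign}(h)$ has $e_V(f^{(0)})\lesssim\Delta^{1+\gamma}$, so $e_V(f^{(0)})\le\delta$. Moreover, $m\le m_n$ and
$$3nms^2\le3c_1^2nm_ns_n^2\le H(m)/8 .$$

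*The two signs are hard to distinguish.* Let $q_{\sigma j}=1\pm h_{\sigma j}$ be the density of the smaller sample. Its conditional mean $q_0$ given $x_0$ depends on neither $\sigma$ nor $j$, and $q_0\ge3/4$. By conditional independence,
$$\int\frac{(q_{\sigma j}-q_0)(q_{\sigma j'}-q_0)}{q_0}\,d\mu$$
vanishes for $j\ne j'$. For $j=j'$, it is at most $3ms^2$. Therefore
$$\chi^2\Big(\frac1M\sum_jq_{\sigma j}^{\otimes n}\,\Big\|\,q_0^{\otimes n}\Big)\le\frac{e^{H(m)/8}-1}M\le\frac{e^{H(m)}}{8M}\le\frac14 .$$
Each mixture is within total variation $1/4$ of $q_0^{\otimes n}$, and the other sample has a fixed law. Every test of $\sigma$ thus has average error probability at least $1/4$.

*Separation.* The set $S_0=\{|V|<\Delta/2\}$ misses both strips and has measure of order $\Delta^\gamma$. On it, $\bar f=-\sigma$ and $|2\eta-1|\gtrsim\Delta$. Estimate $-\sigma$ by the $\mu$-majority value of $\operatorname{sign}\tilde f$ on $S_0$. Whenever this test errs,
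$$e(\tilde f)\gtrsim\Delta^{1+\gamma}\asymp\min(\delta,\epsilon_n^\tau).$$
This proves (a).

For (b), take $s=c_1s_n$, $\Delta=2s$, $\sigma=1$, and $Q=\mu$. Then (A.6) holds. For small $c_1$, the Kullback–Leibler divergence between labeled samples with indices $j\ne j'$ is at most $Cnms^2\le\frac14\log M$. The set $S_+\cap\{x_j>\frac12,\ x_{j'}<-\frac12\}$ has measure $m/16$. On it, the two Bayes rules disagree and $|2\eta-1|\gtrsim s$ under both distributions. The two regrets of any classifier therefore sum to at least $csm\asymp\epsilon_n$. Since $M\to\infty$, Fano's inequality proves (b).

For (c), keep only the coordinate $x_0$. Take $h=V$, $Q=\mu$, $P_+=(1+V)\mu$, and $\Delta=c_1\delta^{1/(1+\gamma)}$, with the two priors $1/\{2(1\pm\Delta)\}$. The margin bound and the separation argument are unchanged. Both Bayes rules, and $\operatorname{sign}(x_0)$, are limits of truncated affine functions. This gives the approximation assumption and the common initial classifier. The class has logarithmic bracketing entropy, and Lemma 3(i) gives A3.

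Condition (6.1) of LZSW holds with $\alpha=1$ because $e\le e_V$. Their (6.2) and (6.3) follow from A3 and the inequalities
$$|\operatorname{sign}f-\bar f|\le2|f-\bar f|,\qquad\{\psi(Yf)-\psi(Y\bar f)\}^2\le|f-\bar f|.\qquad∎$$

**Verification of Example 2.** Here $\bar f\in\bar{\mathcal F}$ and $Q(|\eta-\frac12|\le t)\lesssim t^\gamma$, so A2 holds and Lemma 3(i) gives A3. Define $\Delta,r,\ell$ as in the proof of Proposition 1. Lemma 3(ii) and A3 give $e_V\lesssim\ell^{1+\gamma}$ on $\mathcal M_p(\epsilon)$. It suffices to prove $D_p(\epsilon)^2\gtrsim\epsilon\ell^{\gamma-1}$.

For short $I$, we have $p\eta/\pi\le1$, so replacing $f$ by its sign does not increase $R_p$. By compactness, $\inf_{\mathcal F}R_p$ is attained at a rule $\operatorname{sign}(\mathbf b^Tx-t^*)$ with $\|\mathbf b\|=1$ and $t^*\in[-\infty,\infty]$. This rule is close to $\bar f$, so $|t^*|\le1$.

Put $y(t)=E(\eta\mid\mathbf b^TX=t)-\frac12$. The derivative of the risk in the intercept is $\varphi(t)\{y(t)+\frac12-u_p\}/u_p$, where $\varphi$ is the standard normal density. Hence $y(t^*)=u_p-\frac12$.

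Given $\mathbf b^TX=t$, we have $X_1\sim N(b_1t,1-b_1^2)$. Let $\varrho=|b_1t|+(1-b_1^2)^{1/2}$. The variable $X_1/\varrho$ has a uniformly bounded density on $[-\frac14,\frac14]$. So, for almost all $|t|\le2$,
$$|y|\lesssim\varrho^{1/\gamma},\qquad|y'|\lesssim1+E(|X_1|^{1/\gamma-1}\mid\mathbf b^TX=t)\lesssim\varrho^{1/\gamma-1}.$$
Thus $\operatorname{sign}(y)|y|^\gamma$ is Lipschitz on $[-2,2]$, and
$$|y(t)-y(t^*)|\lesssim\min(M^{1/\gamma},M\Delta^{1-\gamma})\qquad(|t-t^*|\le M\le1).$$
Shift the intercept by $M=c(\epsilon\ell^{\gamma-1})^{1/2}$, with $c$ small. The rule moves a distance $\gtrsim M$. Its risk increases by less than $\epsilon$, by the first bound if $\ell=r$ and by the second if $\ell=\Delta$. Hence $D_p(\epsilon)\gtrsim M$. ∎

## References

Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *J. Mach. Learn. Res.* **11**, 2973–3009.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495–500.

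Chapelle, O. and Zien, A. (2005). Semi-supervised classification by low density separation. *AISTATS*, 57–64.

Coudray, O., Keribin, C., Massart, P. and Pamphile, P. (2023). Risk bounds for positive-unlabeled learning under the selected at random assumption. *J. Mach. Learn. Res.* **24**. arXiv:2201.06277.

du Plessis, M. C., Niu, G. and Sugiyama, M. (2014). Analysis of learning from positive and unlabeled data. *Adv. Neural Inf. Process. Syst.* **27**.

Hanneke, S., Wang, H. and Xu, M. (2026). Optimal learning under Tsybakov noise. arXiv:2608.08416.

Hirose, Y., Narahara, A. and Kanamori, T. (2026). Mixture proportion estimation and weakly-supervised kernel test for conditional independence. arXiv:2604.07191.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* **34**, 2593–2656.

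Li, C., Xu, W. and Sang, P. (2026). Identifiable learning from positive and unlabeled data via a block additive density ratio model. arXiv:2612.47769.

Liu, X., Zheng, Q., Shen, X. and Wang, S. (2022). An iterative algorithm to learn from positive and unlabeled examples. *Statist. Sinica.* doi:10.5705/ss.202020.0287.

Mansouri, F. and Ben-David, S. (2025). Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354.

Matas, J., Chum, O., Urban, M. and Pajdla, T. (2004). Robust wide-baseline stereo from maximally stable extremal regions. *Image Vis. Comput.* **22**, 761–767.

Reeve, H. W. J. and Kabán, A. (2019). Classification with unknown class-conditional label noise on non-compact feature spaces. *COLT*, 2624–2651.

Rinaldo, A., Singh, A., Nugent, R. and Wasserman, L. (2012). Stability of density-based clustering. *J. Mach. Learn. Res.* **13**, 905–948.

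Scott, C. (2015). A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*, 838–846.

Shen, X., Tseng, G. C., Zhang, X. and Wong, W. H. (2003). On ψ-learning. *J. Am. Stat. Assoc.* **98**, 724–734.

Sun, W. W., Cheng, G. and Liu, Y. (2018). Stability enhanced large-margin classifier selection. *Statist. Sinica* **28**. arXiv:1701.05672.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Wang, J., Shen, X. and Pan, W. (2009). On efficient large margin semi-supervised learning: Method and theory. *J. Mach. Learn. Res.* **10**, 719–742.

Zhu, Y., Fjeldsted, A., Holland, D., Landon, G., Lintereur, A. and Scott, C. (2023). Mixture proportion estimation beyond irreducibility. *ICML.* arXiv:2306.01253.
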